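# Beyond the Outer Approximation: When Pairwise Comparisons Determine First-Choice Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, pairwise comparisons do not reveal how many evaluators rank each alternative first. With $M$ alternatives, this limits population-proportional alignment to a factor of $2/M$. We ask how diverse a population must be before the information is actually lost. For a population of $K$ independent uniformly random rankings with arbitrary weights, we find two thresholds. If $K\le M^{1/2-\varepsilon}$, the pairwise probabilities determine the first-choice shares exactly. If $K\le M^{1-\varepsilon}$, they certify a policy that gives every first choice a $1-o(1)$ fraction of its share. Both exponents are optimal. The guarantees hold against every profile consistent with the data, with no restriction on its support. The proof constructs a face of the linear ordering polytope that contains the $K$ rankings and only local variants of them. We also show that monotonicity costs a factor $\Theta(M)$ relative to instance-optimal alignment.

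## 1 Introduction

Preference-based alignment usually observes a population only through pairwise comparisons. Kim et al. (2026) ask whether such data support *population-proportional alignment* (PPA), in which each alternative is selected with probability comparable to the share of evaluators who rank it first. They introduce the set $\mathcal W(P)$ of first-choice distributions consistent with a preference function $P$. They enclose it in a simple polyhedron and derive a policy from that enclosure. They also prove that no algorithm guarantees more than a $2/M$ fraction of every share.

Other worst-case results point the same way. A plurality winner cannot be found even from comparisons among $M-1$ alternatives (Halpern et al., 2024). Predicting all choice probabilities to a small constant error requires slates of size $\Theta(\sqrt M)$ (Chierichetti et al., 2024). Identifying an arbitrary mixture of $K$ rankings requires $\lfloor\log_2K\rfloor+1$ joint comparisons from the same evaluator (Mao and Wu, 2022).

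These results leave open how large $\mathcal W(P)$ is for a typical population. The closest positive result we know is due to Farias et al. (2013). They recover $K=o(\log M)$ random rankings from pairwise data by selecting the sparsest consistent model. A sparsest fit does not bound $\mathcal W(P)$, because a profile with larger support might explain the same data with different first choices.

### 1.1 Our contribution

We show that, for up to $M^{1-\varepsilon}$ random rankings, *every* consistent profile has almost the same first-choice shares. Up to $M^{1/2-\varepsilon}$ rankings, the shares are identical, so random dictatorship can be implemented from pairwise data. Converses show that neither exponent can be improved.

The enclosure of Kim et al. detects neither transition. For equal weights it becomes uninformative once $K\gg\log M$. We explain this gap axiomatically. The instance-optimal algorithm satisfies three of their four axioms, and the fourth, monotonicity, forces a loss of order $M$.

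**Organization of the paper.** Section 2 gives the model. Section 3 presents an example and defines instance-optimal alignment. Section 4 states the results. Proofs and further related work are in the appendices.

## 2 Preliminaries

### 2.1 Profiles, feasible shares, and axioms

Let $\mathcal Y=\{y_1,\dots,y_M\}$. A ranking $r$ assigns position $r(y)$ to $y$, and a *profile* $\sigma$ is a distribution over rankings. Write $P^\sigma(y\succ y')$ for the probability that $y$ precedes $y'$, and $w^\sigma_i$ for the probability that $y_i$ is first. An algorithm $F$ maps each preference function $P=P^\sigma$ to a policy $\pi\in\Delta(\mathcal Y)$.

Following Kim et al., define
$$\mathcal W(P)=\{w^\sigma:P^\sigma=P\},\qquad u_i=\min_{j\ne i}P(y_i\succ y_j).$$
Every $w\in\mathcal W(P)$ satisfies $w_i\le u_i$. Their algorithm $F^*$ returns $\pi\propto u$, and it satisfies four axioms:

- **$\alpha$-PPA:** $\pi(y_i)\ge\alpha w_i^\sigma$ for all $i$.
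- **Pareto efficiency:** $\pi(y)\ge\pi(y')$ whenever everyone prefers $y$ to $y'$.
- **Population-bounded manipulability (PBM):** the evaluators whose first choice is $y_k$ cannot raise $\pi(y_k)$ above $(1+w_k^\sigma)/2$ by misreporting.
- **Monotonicity:** $\pi(y)$ does not decrease when any portion of the evaluators moves $y$ upward.

### 2.2 Random populations

**Definition 2.1 (Random $K$-type population).** Fix positive weights $\lambda_1,\dots,\lambda_K$ summing to one. Draw independent uniform rankings $r_1,\dots,r_K$, and let $\sigma$ give weight $\lambda_t$ to $r_t$.

Both $K$ and the weights may depend on $M$. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$. We write $a\gg b$ for $a/b\to\infty$.

## 3 Instance-optimal proportional alignment

### 3.1 Motivating example with two rankings

Let $M\ge5$ and give weight $1/2$ to each of
$$y_1\succ y_5\succ\cdots\succ y_M\succ y_3\succ y_2\succ y_4,\qquad y_2\succ y_M\succ\cdots\succ y_5\succ y_4\succ y_1\succ y_3.$$
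Here $u_i=1/2$ for all $i\notin\{3,4\}$. Thus $F^*$ gives each of the two first choices probability $1/(M-2)$.

Now take any profile with the same $P$, and any $i\ge5$. Everyone prefers $y_i$ to $y_3$, and $P(y_i\succ y_2)=P(y_3\succ y_2)$. Hence $y_i\succ y_2$ implies $y_3\succ y_2$. Likewise, $y_i\succ y_1$ implies $y_4\succ y_1$. The comparisons $y_1\succ y_3$ and $y_2\succ y_4$ are unanimous, so ranking $y_i$ first would force the cycle
$$y_1\succ y_3\succ y_2\succ y_4\succ y_1.$$
Therefore $\mathcal W(P)=\{(1/2,1/2,0,\dots,0)\}$, and the data permit perfect alignment.

### 3.2 The best guarantee supported by the data

**Definition 3.1.** Let $v_i=\max_{w\in\mathcal W(P)}w_i$. The *certified PPA level* of $\pi$ is
$$\alpha(\pi,P)=\min_{i:v_i>0}\pi(y_i)/v_i.$$
Let $\alpha^*(P)=\max_\pi\alpha(\pi,P)$, and let $F^{\rm opt}$ return $\pi\propto v$.

**Proposition 3.2.** *We have $\alpha^*(P)=1/\sum_iv_i\ge1/\sum_iu_i\ge2/M$. The algorithm $F^{\rm opt}$ attains $\alpha^*(P)$ on every input and satisfies Pareto efficiency and PBM.*

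The proof is in Appendix B. The algorithm uses only $P$. It is not told $K$, or that the population is random.

## 4 Thresholds and theoretical guarantees

### 4.1 Two thresholds for the feasible set

Let $P$ be induced by a random $K$-type population $\sigma$, and fix $\varepsilon\in(0,1)$.

**Theorem 4.1 (Identification).**

1. *If $K\le M^{1-\varepsilon}$, then w.h.p. $\sum_iv_i\le1+M^{-\varepsilon/4}$. Hence $\alpha^*(P)\ge1-M^{-\varepsilon/4}$, and $\mathcal W(P)$ has $\ell_1$-diameter at most $2M^{-\varepsilon/4}$.*
2. *If $K\le M^{1/2-\varepsilon}$, then w.h.p. $\mathcal W(P)=\{w^\sigma\}$.*

**Theorem 4.2 (Both exponents are optimal).**

1. *If $K\gg\sqrt M$, then w.h.p. $\mathcal W(P)$ is not a single point.*
2. *If the weights are equal and $K\gg M\log M$, then w.h.p. $v_i=1/2+o(1)$ for all $i$. Hence $\alpha^*(P)=(2+o(1))/M$.*

**Proposition 4.3.** *If the weights are equal and $K\gg\log M$, then w.h.p. $u_i=1/2+o(1)$ for all $i$. Hence $F^*$ selects an alternative that someone ranks first with probability at most $(1+o(1))K/M$.*

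See Appendices F and G for the proofs. Table 1 collects the conclusions.

**Table 1.** Equal weights and $K\gg\log M$.

| Number of types | $\mathcal W(P)$ | $\alpha^*(P)$ | $1/\sum_i u_i$ |
|---|---|---|---|
| $K\le M^{1/2-\varepsilon}$ | one point | $1$ | $\sim2/M$ |
| $\sqrt M\ll K\le M^{1-\varepsilon}$ | positive, vanishing diameter | $1-o(1)$ | $\sim2/M$ |
| $K\gg M\log M$ | any share can approach $1/2$ | $\sim2/M$ | $\sim2/M$ |

### 4.2 A certificate for all consistent profiles

For a skew-symmetric matrix $X$, define the score
$$J_X(r)=\sum_{r(a)<r(b)}X(a,b).$$
Its population average is determined by $P$. If all the true rankings maximize $J_X$, every consistent profile must therefore be supported on maximizers.

We cannot ask for the true rankings to be the only maximizers. Two types that place the same adjacent pair in opposite orders can exchange those orders without changing $P$. The following definitions allow for such exchanges.

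Generate $r_t$ by sorting independent uniform points $x_t(a)\in[0,1)$, one for each alternative $a$. View these points on the circle $\mathbb T=\mathbb R/\mathbb Z$, and set
$$\ell_0=\lceil M^{\varepsilon/8}\rceil,\qquad \ell=\ell_0^2.$$
A pair $\{a,b\}$ is *$t$-close* if $x_t(a)$ and $x_t(b)$ are within circular distance $\ell/M$. It is *masked* if it is $t$-close for at least two values of $t$.

**Definition 4.4 (Variant).** Identify the alternatives with $\mathbb Z/M\mathbb Z$ through $r_t$. A *$t$-lift* of a ranking $r$ is a bijection $f:\mathbb Z\to\mathbb Z$ with $f(a+M)=f(a)+M$ and with $f(a)-r(a)$ constant modulo $M$. An *inversion* is a pair $a<b$ with $f(a)>f(b)$, and its length is $b-a$. We call $r$ a *$t$-variant* if it has a $t$-lift all of whose inversions are masked and have length at most $\ell_0$.

A variant is thus a rotation of $r_t$, up to short exchanges of masked pairs.

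**Theorem 4.5 (Certificate).** *If $K\le M^{1-\varepsilon}$, then w.h.p. there are skew-symmetric matrices $C,C_1,\dots,C_K$ such that:*

1. *the maximizers of $J_C$ are exactly the variants of $r_1,\dots,r_K$;*
2. *$J_{C_t}(r)=\mathbf 1\{s=t\}$ for every $s$-variant $r$.*

Appendix C proves a continuous analogue whose constants do not depend on $K$. Appendix D constructs $C$. Appendix E shows first that every maximizer is near a rotation of some $r_t$, and then that it is exactly a variant. To deduce Theorem 4.1, we remove the freedom to rotate by adding a dummy alternative that everyone ranks first.

### 4.3 Instance optimality and monotonicity

Call $F$ *$c$-competitive* if $\alpha(F(P),P)\ge c\,\alpha^*(P)$ for every $P$.

**Proposition 4.6.** *For $M\ge5$, every monotone $c$-competitive algorithm has $c\le3/(M-4)$.*

The proof is in Appendix H. Since $F^*$ is monotone and $(2/M)$-competitive, its competitive ratio is optimal among monotone algorithms up to a constant factor.

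## 5 Conclusion and future directions

For random populations, pairwise comparisons retain essentially all first-choice information until the number of types reaches $M^{1-o(1)}$. This is an asymptotic statement about exact pairwise probabilities and independent uniform types. We do not give a polynomial-time algorithm, since $v_i$ is defined by a linear program with $M!$ variables. Efficient certification, sampling noise, correlated types, and the logarithmic factors near $K=M$ remain to be studied.

## A Additional related work

**Consistent choice models.** Optimizing over all profiles consistent with the data is the robust approach of Farias et al. (2013), and $v_i$ is an instance of it. Aledo et al. (2026) fit mixtures of rankings to pairwise matrices by optimization. The connection between nonnegative recovery and faces of polytopes is standard (Donoho and Tanner, 2005).

**Techniques.** Step 1 of Lemma C.1 is a circle-valued analogue of the theorem of Friedgut et al. (2002); see also Jendrej et al. (2015). Step 3 follows the entropy approach of Impagliazzo et al. (2014). The projection in Appendix D is the gradient–cycle decomposition of Jiang et al. (2011). The radii in Appendix E adapt a device from monotonicity testing (Ailon et al., 2007). The dummy alternative reflects a known rotation symmetry of the linear ordering polytope (Fiorini, 2001). The realization of small margins in Appendix G goes back to Spencer (1971) and Alon (2002).

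## B Proof of Proposition 3.2

Summing $\pi(y_i)\ge\alpha v_i$ gives $\alpha\le1/\sum_iv_i$, with equality for $\pi\propto v$. We have $v_i\le u_i$, and $u_i+u_j\le1$ for $i\ne j$, so $\sum_iv_i\le\sum_iu_i\le M/2$. A unanimously dominated alternative has $v_i=0$, which gives Pareto efficiency.

If the group with first choice $y_k$ misreports, the new values satisfy $v'_i\ge w_i^\sigma$ for $i\ne k$. Thus $\pi'(y_k)\le1/(2-w_k^\sigma)\le(1+w_k^\sigma)/2$. ∎

## C A dimension-free inequality

Write $e(y)=\exp(2\pi iy)$. For $\beta\in(1/2,3/4]$ and an integer $m_0\ge2$, define
$$h(m)=(1+m/m_0)^{-\beta},\qquad \varphi(y)=\sum_{m\ge1}h(m)\sin2\pi my,\qquad J^*=\frac1{2\pi}\sum_{n\ge1}\frac{h(n)}n.$$
Let $x$ be uniform on $\mathbb T^K$. Let $g$ be uniform on $[0,1)$ and coupled with $x$ in any way. One may think of $g$ as the position that a ranking assigns to an alternative with coordinates $x$. For an independent copy $(x',g')$, put
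$$\mathcal J(g)=\mathbb E\Big[\mathbf 1\{g<g'\}\sum_t\varphi(x_t'-x_t)\Big].$$

**Lemma C.1.** *There are $m_0$ and $c>0$, independent of $K$, such that every such $g$ has an index $t$ with*
$$\mathcal J(g)\le J^*-c\big(1-|\mathbb E\,e(g-x_t)|^2\big).$$

*Proof.* In this proof, the constants in $\lesssim$ are absolute and in particular independent of $m_0$. For $n\ge1$, set
$$p^s_{n,m}=|\mathbb E\,e(ng-mx_s)|^2,\qquad R_n^s=\sum_{m\ge1}p^s_{n,m},\qquad D_n=1-\sum_sR_n^s.$$
Bessel's inequality gives $D_n\ge0$ and $\sum_np^s_{n,m}\le1$.

Let $\operatorname{saw}(y)=\frac2\pi\sum_{n\ge1}n^{-1}\sin2\pi ny$. It equals $\operatorname{sgn}y-2y$ on $(-1,1)$. Since $\varphi$ has mean zero, we may replace $\mathbf 1\{g<g'\}$ by $\frac12\operatorname{saw}(g'-g)$ in $\mathcal J$. Expanding both series in $L^2$ gives
$$2\pi\mathcal J(g)\le\sum_s\sum_{n,m\ge1}\frac{h(m)}n\,p^s_{n,m},\tag{1}$$
where we dropped the terms $-h(m)p^s_{n,-m}/n$.

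**Step 1: One coordinate dominates each frequency.** We claim that
$$1-\max_sR_n^s\lesssim D_n.\tag{2}$$
We may assume that $D=D_n$ is below a small absolute constant. Let $A_s$ be the projection of $e(ng)$ onto the span of $\{e(mx_s):m\ge1\}$. The $A_s$ are independent, with $\mathbb EA_s=\mathbb EA_s^2=0$ and $\|A_s\|_2^2=R_n^s$. Also $\mathbb E(|\sum_sA_s|-1)^2\le D$.

Split the indices into two groups, with sums $A$ and $Z$, such that $\|A\|_2^2\ge1/4$. Take independent copies $A',Z'$, and let $U=A-A'$ and $V=Z-Z'$. Let $\xi$ be the largest deviation from $1$ among the moduli of $A+Z$, $A+Z'$, $A'+Z$ and $A'+Z'$. Then $\mathbb E\xi^2\le4D$ and $|U|,|V|\le2+2\xi$. Hence
$$\mathbb E[|U|^2;|U|>4]\le64D,\qquad \mathbb E[|V|^2;|V|>4]\le64D.$$
The alternating sum of the four squared moduli is $2\operatorname{Re}(U\bar V)$. It follows that $|\operatorname{Re}(U\bar V)|\le16\xi$ when $|U|,|V|\le4$. Since $\mathbb EU^2=0$, every fixed $v\in\mathbb C$ satisfies
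$$\mathbb E[(\operatorname{Re}U\bar v)^2;|U|\le4]\ge(1/4-64D)|v|^2\ge|v|^2/8.$$
By independence, $\mathbb E[|V|^2;|V|\le4]\lesssim D$, and so $\|Z\|_2^2\lesssim D$.

If every $R_n^s$ were below $1/4$, we could make both groups have squared norm at least $1/4$, a contradiction. So $A$ can be a single summand, which proves (2).

**Step 2: The same coordinate works across frequencies.** Define
$$a_n=\sum_{j\ge n}\frac{h(j)}{j(j+1)},\qquad\text{so that}\qquad \frac{h(n)}{4n}\le a_n\le\frac{h(n)}n.$$
For $S\subseteq[K]$, let $d_n^S=\|e(ng)-\mathbb E[e(ng)\mid x_S]\|_2$. We claim that some $t$ satisfies
$$\sum_na_n(d_n^t)^2\lesssim\sum_na_nD_n.\tag{3}$$

If $\tilde g$ is a conditionally independent copy of $g$ given $x_S$, then $\sqrt2\,d_n^S=\|e(ng)-e(n\tilde g)\|_2$. So each of $d_n^S,d_k^S,d_{n+k}^S$ is at most the sum of the other two. For disjoint $S,S'$, orthogonality gives $(d_n^S)^2+(d_n^{S'})^2\ge1$.

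Give $n$ the colour $s$ if $d_n^s\le1/3$. Each $n$ has at most one colour. If $n$ and $k$ have different colours, then $n+k$ is uncoloured. Indeed, otherwise one of the three has a colour that the other two lack. Its distances for two disjoint sets are then at most $1/3$ and $2/3$, which is impossible.

Let $k$ be the smallest coloured integer and $t$ its colour. If there is none, take any $t$. By (2), $\min_s(d_n^s)^2\lesssim D_n$. Hence $(d_n^t)^2\lesssim D_n$ when $n$ is uncoloured or has colour $t$. For any other $n$, the integer $n+k<2n$ is uncoloured, so $a_n\lesssim a_{n+k}D_{n+k}$. Summing proves (3). Fix this $t$ and write $d_n=d_n^t$.

**Step 3: An entropy bound for the other coordinates.** We claim that
$$T(j,k):=\sum_{s\ne t}\sum_{n=1}^j\sum_{m=1}^kp^s_{n,m}\lesssim\frac{k}{\log(k+1)}\sum_{n\ge1}\frac{\exp(-2n/j)}n\,d_n^2.\tag{4}$$
Every probability measure $\nu$ on $\mathbb T$ satisfies
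$$\sum_{m=1}^k|\hat\nu(m)|^2\lesssim\frac k{\log(k+1)}\mathrm{KL}(\nu\,\|\,\mathrm{unif}).$$
To see this, convolve $\nu$ with the Fejér kernel whose coefficients are $(1-|m|/2k)_+$. This does not increase KL, and it gives a density at most $2k$. Then use Parseval's identity and the bound $(z-1)^2\lesssim\frac k{\log(k+1)}(z\log z-z+1)$ on $[0,2k]$.

Let $Y\in\mathbb T$ be $g$ plus independent noise with Fourier coefficients $\varrho^{|n|}$, where $\varrho=\exp(-1/j)$. Since $Y$ is uniform, Bessel's inequality gives
$$\sum_{n\le j}p^s_{n,m}\lesssim\mathbb E\big|\mathbb E[e(mx_s)\mid Y]\big|^2.$$
Applying the previous bound to the law of $x_s$ given $Y$ yields $T(j,k)\lesssim\frac k{\log(k+1)}\sum_{s\ne t}I(x_s;Y)$. By independence and data processing,
$$\sum_{s\ne t}I(x_s;Y)\le I(x_{-t};Y\mid x_t)\le I(g;Y\mid x_t).$$
The logarithm of the noise density is a constant plus $2\sum_n\varrho^n\cos(2\pi ny)/n$. So two of its translates at distance $\delta$ have divergence $2\sum_n\varrho^{2n}(1-\cos2\pi n\delta)/n$. Take $\delta=g-\tilde g$, with $\tilde g$ as in Step 2 for $S=\{t\}$. Convexity of KL gives $I(g;Y\mid x_t)\le2\sum_n\varrho^{2n}d_n^2/n$, which proves (4).

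**Step 4: Summation.** Put $q_{j,m}=\sum_{n\le j}p^t_{n,m}\in[0,1]$. Since $h$ decreases,
$$\sum_mh(m)q_{j,m}\le h(j)\sum_mq_{j,m}+\sum_{m\le j}(h(m)-h(j))=\sum_{m\le j}h(m)-h(j)\sum_{n\le j}(1-R_n^t).$$
For $j=1$, the inequality has slack at least $\Delta=(h(1)-h(2))(R_1^t-p^t_{1,1})$. Sum with weights $1/(j(j+1))$. The term $s=t$ in (1) is then at most
$$2\pi J^*-\sum_na_n(1-R_n^t)-\Delta/2.$$
Next, $h(m)/n-a_n=\sum_{j\ge n}(h(m)-h(j))/(j(j+1))$. So the other terms in (1) total at most $\sum_na_n\sum_{s\ne t}R_n^s+X$, where
$$X=\sum_j\frac1{j(j+1)}\sum_{k<j}(h(k)-h(k+1))\,T(j,k).$$
We have $h(k)-h(k+1)\le h(k)/(m_0+k)$, and $h(k)\le(j/k)^{3/4}h(j)$ for $k<j$. With (4), these give
$$X\lesssim\sum_n\frac{d_n^2}n\sum_j\frac{h(j)\exp(-2n/j)}{(m_0+j)\log(j+1)}.$$
In the inner sum, the terms $j\le m_0$ contribute $\lesssim\exp(-2n/m_0)/\log m_0$. The terms $j>m_0$ contribute $\lesssim\min\{1,(m_0/n)^\beta\}/\log m_0$. Both bounds are $\lesssim h(n)/\log m_0$.

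By (3), a large absolute $m_0$ therefore gives $X\le\frac12\sum_na_nD_n$. Hence
$$2\pi(J^*-\mathcal J(g))\ge\tfrac12\sum_na_nD_n+\tfrac12\Delta.$$
Finally, $1-p^t_{1,1}\le(R_1^t-p^t_{1,1})+D_1+d_1^2$. By (3), the last display controls all three terms. ∎

## D Construction of the certificate

Assume $K\le M^{1-\varepsilon}$. Set $\beta=1/2+\varepsilon/4$ and $H=M^{1-\beta}$, and fix $m_0$ from Lemma C.1. Constants may now depend on $\varepsilon$, and $\tilde O$ hides powers of $\log M$. A quantity is *small* if it is $O(M^{-c})$ for some $c=c(\varepsilon)>0$. The quantities $\sqrt K/H$, $K\ell/M$ and $H^2\ell/M$ are all small.

### D.1 The kernel

Represent $y\in\mathbb T$ in $[-1/2,1/2)$, and let $\varphi^Q$ be the $Q$th partial sum of $\varphi$. Abel summation on the terms $m>1/|y|$, with the trivial bound on the others, gives
$$|\varphi(y)|\lesssim|y|^{\beta-1},\qquad|\varphi(y)-\varphi^Q(y)|\lesssim|y|^{\beta-1}\min\{1,(Q|y|)^{-\beta}\}.\tag{5}$$
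Writing $h$ as a Laplace transform gives
$$\varphi(y)=\frac1{\Gamma(\beta)}\int_0^\infty \frac{s^{\beta-1}\exp(-s)\sin2\pi y}{2(\cosh(s/m_0)-\cos2\pi y)}\,ds.$$
Thus $\varphi\ge0$ on $(0,1/2)$. Restricting the integral to $s\le y$ shows that $\varphi(y)\gtrsim y^{\beta-1}$ on $(0,1/4]$.

Let $\chi(y)=\mathbf 1\{|y|\le\ell/M\}$, and define three functions of mean zero:
$$\varphi_1=(1-\chi)\varphi,\qquad\varphi_2=H\chi\operatorname{sgn},\qquad\varphi_3=H(\chi-2\ell/M).$$
For a pair $(a,b)$, write $y_s=x_s(b)-x_s(a)$. For $S=[K]$ or $S=[K]\setminus\{t\}$, set
$$\Psi_S(a,b)=\mathbf 1\Big\{\sum_{s\in S}\chi(y_s)\le1\Big\}\sum_{s\in S}(\varphi_1+\varphi_2)(y_s).$$
We also use the skew-symmetric matrices
$$\Psi=\Psi_{[K]},\qquad N_t=(1-\chi(y_t))\Psi_{[K]\setminus\{t\}},\qquad T_t=\mathbf 1\{\text{unmasked}\}\operatorname{saw}(y_t).$$

Reveal the coordinates $s\in S$ in increasing order. Let $\nu$ count the close coordinates before $s$, and let $Z_s$ be the sum of $\varphi_1+\varphi_2$ over the coordinates before $s$. Let $q_s(j)$ be the probability that $j$ plus the number of close coordinates after $s$ is at most one. Since $\varphi_1+\varphi_2$ is odd and $\chi$ is even, the Doob decomposition is
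$$\Psi_S(a,b)=\sum_{s\in S}\Big[q_s(\nu)\varphi_1(y_s)+q_s(\nu+1)\varphi_2(y_s)+\frac{Z_s}H\big(q_s(\nu+1)-q_s(\nu)\big)\varphi_3(y_s)\Big].\tag{6}$$

### D.2 Concentration

A *$t$-interval* is a set of cyclically consecutive alternatives in $r_t$. W.h.p. the following hold for all $t$, all $a$ and all $t$-intervals $I$.

- **(E1)** Every arc of length $z$ contains $Mz\pm\tilde O(\sqrt{Mz}+1)$ of the points $x_t(b)$. For $s\ne t$, it contains $\tilde O(|I|z+1)$ of the points $x_s(b)$ with $b\in I$.
- **(E2)** At most $\tilde O(1+|I|K\ell/M)$ elements of $I$ are masked with $a$.
- **(E3)** For every pair, all $Z_s$ and $\Psi_S$ are $\tilde O(H)$, and $\sum_{s\ne t}\varphi_1(y_s)=o(H)$.
- **(E4)** $\sum_{b\in I}N_t(a,b)=\tilde O(\sqrt{K|I|}+H)$. The row sums of $\Psi$ are $\tilde O(\sqrt{KM})$, and those of $T_t$ are $\tilde O(\sqrt M)$.
- **(E5)** The matrix $(\operatorname{saw}(x_s(b)-x_s(a)))_{b\ne a,\,s}$ has operator norm $O(\sqrt M)$.

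The first four follow from Bernstein's inequality and polynomially many union bounds. For (E1), round the arcs to a grid of spacing $1/M$. For (E2) and the first part of (E4), condition on $x_t(\cdot)$ and $x(a)$. The terms are then independent across $b$, and each pair is masked with probability at most $2K\ell/M$. For the row sums, condition only on $x(a)$.

In (E3), the summands have variance $O(1)$, with $|\varphi_1|\lesssim H\ell^{\beta-1}$ and $|\varphi_2|\le H$. In (E4), the entries of $N_t$ and $\Psi$ are symmetric variables of variance $O(K)$, and (E3) lets us truncate them at $\tilde O(H)$. Finally, (E5) is the standard norm bound for a matrix of independent bounded centred entries.

We work on these events from now on. An *envelope* of a function $k$ is a bound $\bar k\ge|k|$ that is $O(H)$ and nonincreasing in $|y|$. Integrating (E1) over the level sets of $\bar k^2$ gives
$$\sup_y\sum_{b\in I}k(x_s(b)-y)^2=\tilde O(|I|\,\|\bar k\|_2^2+H^2).\tag{7}$$
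This holds when $I$ is the whole set of alternatives, or a $t$-interval with $t\ne s$. By (5), $\varphi_1$ has an envelope of $L^2$ norm $O(1)$. The functions $\varphi_2$ and $\varphi_3$ have envelopes of small norm.

**Lemma D.1.** *Condition on the coordinates outside $S$. Let $k$ be bounded with mean zero. For each $n$, fix a list of $M^{O(n)}$ sums*
$$Z=\sum_{s\in S}\ \sum_{a\in V,\ b\in B,\ a\ne b}c_s(a,b)\,k(x_s(b)-x_s(a)),$$
*where $B\subseteq V$, $|V|=n$, and $c_s$ depends only on earlier coordinates. Assign numbers $\Gamma,\Omega>0$ to each sum. W.h.p., every listed sum that satisfies*
$$\sum_{b\in B}c_s(a,b)^2\le\Gamma^2,\qquad\sup_y\sum_{b\in B}k(x_s(b)-y)^2\le\Omega^2\qquad\text{for all }a,s\tag{8}$$
*also satisfies $|Z|=\tilde O\big(n\Gamma(\Omega+\|k\|_2(\sqrt n+\sqrt K))\big)$. The failure probability is $M^{-\omega(1)}$.*

*Proof.* First let $a$ range over a set $A$ disjoint from $B$, with $|A|\le n$. Put
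$$v=\Gamma^2\|k\|_2^2,\qquad 1/\theta=\Gamma\big(\Omega+2\|k\|_2(\sqrt n+\sqrt K)\big).$$
Fix $s$ and the earlier coordinates, and let $G_a(y)=\sum_bc_s(a,b)k(x_s(b)-y)$. Under (8), $|G_a|\le\Gamma\Omega\le1/\theta$. Averaging over the points $x_s(a)$ therefore gives
$$\mathbb E\exp\Big(\pm\theta\sum_aG_a(x_s(a))\Big)\le\exp\Big(\theta^2\sum_a\|G_a\|_2^2\Big).$$

We use the following inequality of Pinelis (1994). If independent centred Hilbert-space vectors have norms at most $b_i$, then their sum has norm at least $z$ with probability at most $2\exp(-z^2/(2\sum_i b_i^2))$. Applied to $G_a\in L^2(\mathbb T)$, it gives $\mathbb E\exp(\kappa\|G_a\|_2^2)\le1+8\kappa v$ for $0\le\kappa\le1/(4v)$.

Take $\kappa=\theta^2n$ and apply Jensen's inequality over $a$. The conditional moment generating function of step $s$, restricted to the event (8) for that step, is at most $\exp(8\theta^2nv)$. Iterating over $s$ and using Markov's inequality gives
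$$\Pr\big[(8)\text{ holds and }|Z|>3n\log^2M/\theta\big]\le2\exp(-n\log^2M).$$
In general, $Z$ is four times the average, over $A\subseteq V$, of its restriction to $a\in A$ and $b\in B\setminus A$. A union bound over $A$, the list and $n$ completes the proof. ∎

### D.3 Equalizing the scores

Let $\mathcal C$ be the space of skew-symmetric matrices that vanish on masked pairs and have zero row sums.

**Lemma D.2.** *W.h.p. there are $C,C_1,\dots,C_K\in\mathcal C$ and a number $\mu$ such that:*

- *$J_C(r_t)=\mu$ for all $t$, and $\mu/M^2-J^*$ is small;*
- *every row of $C-\Psi$ has Euclidean norm $\tilde O(\sqrt K)$;*
- *$J_{C_t}(r_s)=\mathbf 1\{s=t\}$.*

*Proof.* Use the inner product $\langle X,Y\rangle=\sum_{a<b}X(a,b)Y(a,b)$, and let $\Pi$ be the orthogonal projection onto $\mathcal C$. For $X\in\mathcal C$, the zero row sums give $J_X(r_t)=\langle X,T_t\rangle$.

If a skew-symmetric $X$ vanishes on masked pairs, then $X-\Pi X$ equals $z_b-z_a$ on unmasked pairs, for some $z$ with $\sum_az_a=0$. The $a$th row sum of $X$ is then
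$$-Mz_a-\sum_{b\text{ masked with }a}(z_b-z_a).$$
By (E2), each $a$ has at most $M/4$ masked partners. Hence
$$\max_{a,b}|(X-\Pi X)(a,b)|\le\frac4M\max_a\Big|\sum_bX(a,b)\Big|.\tag{9}$$
With (E4), this gives $\|T_t-\Pi T_t\|=\tilde O(\sqrt M)$ and $\|\Psi-\Pi\Psi\|=\tilde O(\sqrt{KM})$.

Define
$$G_{st}=\langle\Pi T_s,\Pi T_t\rangle,\qquad\mu=\mathbb E\langle\Psi,T_t\rangle,\qquad b_t=\langle\Pi\Psi,\Pi T_t\rangle-\mu.$$
The differences $x(b)-x(a)$ are pairwise independent across unordered pairs. So $\langle T_s,T_t\rangle$ has variance $O(M^2)$, and $\langle\Psi,T_t\rangle$ has variance $O(KM^2)$. The former has mean zero if $s\ne t$, and a common mean $\gamma\asymp M^2$ if $s=t$.

Markov's inequality and the projection bounds give, w.h.p.,
$$\|G-\gamma I\|_F=\tilde O(KM),\qquad\|b\|_2=\tilde O(KM).$$
Thus $G$ is invertible, and the dual basis of $(\Pi T_t)_t$ supplies the matrices $C_t$.

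Put $\kappa=-G^{-1}b$, so that $\|\kappa\|_2=\tilde O(K/M)$. Set $C=\Pi(\Psi+\sum_t\kappa_tT_t)$. Then $J_C(r_t)=\mu$ for all $t$. By (E5), the rows of $\sum_t\kappa_tT_t$ have norm $\tilde O(K/\sqrt M)$. Together with (9) and (E4), this gives the row bound for $C-\Psi$.

By oddness, only coordinate $t$ contributes to $\mu$. Both $\|\varphi_1+\varphi_2-\varphi\|_2$ and the masking probability are small. So $\mu/\binom M2$ differs by a small amount from $\int\varphi\operatorname{saw}=2J^*$. ∎

## E Proof of Theorem 4.5

For $X\in\mathcal C$ and any $t$-lift $f$ of $r$,
$$J_X(r)=\sum_{a,b\in[M]}X(a,b)\Big\lfloor\frac{f(b)-f(a)}M\Big\rfloor.$$
Indeed, this holds when $f=r$ on $[M]$. The sum is unchanged when a constant is added to $f$. Because the row sums vanish, it is also unchanged when $M$ is added to one value. Consequently,
$$J_X(r_t)-J_X(r)=\sum_{a\in[M],\,b\in\mathbb Z}X(a,b)\big(\mathbf 1\{b>a\}-\mathbf 1\{f(b)>f(a)\}\big)=2\sum_{\text{inversions }a<b}X(a,b).\tag{10}$$
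Here inversions are counted modulo translation by $M$.

Every $t$-variant therefore has the same scores as $r_t$. This proves part 2. For part 1, it remains to show that $J_C(r)\ge\mu$ forces $r$ to be a variant.

### E.1 A high-scoring ranking is near one type

**Lemma E.1.** *There is a small $\tau\ge M^{-1/4}$ for which the following holds w.h.p. Every $r$ with $J_C(r)\ge\mu$ has, for some $t$, a $t$-lift $f(a)=a+\delta_a$ with $|\delta_a|\le M/2$, such that $|\delta_a|>\tau M$ for at most $\tau M$ residues $a$.*

*Proof.* Let $L=\lceil M^{\varepsilon/20}\rceil$, $Q=L^4$ and $\Psi^Q(a,b)=\sum_s\varphi^Q(y_s)$.

**Step 1: Truncation.** We show that $M^{-2}|J_C(r)-J_{\Psi^Q}(r)|$ is small, uniformly in $r$. The row bound in Lemma D.2 handles $C-\Psi$.

By (6), $\Psi-\Psi^Q$ is the sum of four terms. Three have kernels $\varphi_1-\varphi^Q$, $\varphi_2$ and $\varphi_3$. These kernels have envelopes of small norm, and their coefficients allow $\Gamma=\tilde O(\sqrt M)$. The fourth has kernel $\varphi_1$ and coefficient $q_s(\nu)-1$. That coefficient is $O(K\ell/M)$ on unmasked pairs, so (E2) allows $\Gamma=\tilde O(\sqrt{K\ell})$. Apply (7) and Lemma D.1 with $n=M$, listing all rankings. Each term is $M^2$ times a small quantity.

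Now cut $r$ into $L$ consecutive blocks $A_j$ of nearly equal size. Apply Lemma D.1 to $\varphi^Q$ with $n=|A_j|$, $\Gamma=\sqrt n$ and $\Omega=\tilde O(\sqrt M)$, listing all ordered subsets. The pairs within blocks contribute $\tilde O(M^2/\sqrt L)$ in total.

**Step 2: Passing to the continuum.** Let $\Phi(x)\in\mathbb R^{2KQ+1}$ list the orthonormal functions $1$, $\sqrt2\cos2\pi mx_s$ and $\sqrt2\sin2\pi mx_s$, for $m\le Q$ and $s\le K$. Then
$$\sum_s\varphi^Q(x'_s-x_s)=\langle\Phi(x),\Lambda\Phi(x')\rangle$$
for a matrix $\Lambda$ of norm at most one. Put
$$V_j=\frac1M\sum_{a\in A_j}\Phi(x(a)),\qquad\Theta(V)=\sum_{j<j'}\langle V_j,\Lambda V_{j'}\rangle.$$
By Step 1, $\Theta(V)\ge J^*$ up to a small error.

Consider the vectors $(\mathbb E[\Phi(x)\mathbf 1\{\iota=j\}])_{j\le L}$, where $\iota\in[L]$ is any random label coupled with a uniform $x$. They form a compact convex set with support function $c\mapsto\mathbb E\max_j\langle c_j,\Phi(x)\rangle$. The distance from $V$ to this set is therefore at most
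$$\eta=\sup_{\|c\|\le1}\Big[\frac1M\sum_a\max_j\langle c_j,\Phi(x(a))\rangle-\mathbb E\max_j\langle c_j,\Phi(x)\rangle\Big],$$
which does not depend on $r$.

Maurer (2016) proves that, for a 1-Lipschitz $\psi:\mathbb R^L\to\mathbb R$ and independent random signs,
$$\mathbb E\sup_f\sum_a\epsilon_a\psi(f(a))\le\sqrt2\,\mathbb E\sup_f\sum_{a,j}\epsilon_{aj}f_j(a).$$
With symmetrization, this gives $\mathbb E\eta\lesssim\sqrt{LKQ/M}$. Hence $L\eta$ is small w.h.p.

Choose a label $\iota$ whose vector $V^*$ is within $\eta$ of $V$. Bessel's inequality gives $\|V^*\|\le1$, so $|\Theta(V)-\Theta(V^*)|\lesssim L\eta$. Partition $[0,1)$ into consecutive intervals of lengths $\Pr[\iota=j]$. Given $(x,\iota)$, draw $g$ uniformly from interval $\iota$. Equal labels contribute zero to $\mathcal J(g)$, because $\varphi$ is odd. Frequencies above $Q$ contribute at most $Lh(Q)\lesssim1/L$. Thus $\mathcal J(g)\ge J^*$ up to a small error.

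**Step 3: Returning to the ranking.** By Lemma C.1, $1-|\mathbb E\,e(g-x_t)|$ is small for some $t$. The constant coordinates of $V-V^*$ show that $g=\iota/L+O(1/L+\sqrt L\eta)$. The coordinates of frequency one then give
$$\mathbb E\,e(g-x_t)=\frac1M\sum_ae\Big(\frac{r(a)}M-x_t(a)\Big)+O(1/L+\sqrt L\eta).$$
By (E1), $x_t(a)-r_t(a)/M$ is small. So there are an integer $\theta$ and representatives $\delta_a\equiv r(a)-r_t(a)-\theta$, with $|\delta_a|\le M/2$, such that
$$\frac1M\sum_a(\delta_a/M)^2\le M^{-c}$$
for a fixed $c\in(0,1]$. Take $\tau=M^{-c/4}$ and apply Markov's inequality. ∎

### E.2 A high-scoring ranking near one type is a variant

Fix $t$ and $f$ from Lemma E.1. Call $a$ *far* if $|\delta_a|>\tau M$. Every inversion has length less than $M$. By (E1), two integers within distance $\ell/2$ form a $t$-close pair.

**Step 1: Radii.** Let $d_0=\lfloor M/10\rfloor$. Call $d\le d_0$ *admissible* for $a$ if $a$ is inverted with at least $d/4$ integers within distance $d$ of it. If $d_0$ is admissible, set $\rho_a=M$. Otherwise let $\rho_a$ be the maximum of $\ell_0$ and the admissible values. Then
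$$\text{every inversion of length }d\text{ has an endpoint of radius at least }d.\tag{11}$$
For $d\le d_0$, this holds because each intermediate integer is inverted with one of the endpoints. For $d>d_0$, one endpoint has $|\delta|>d_0/2$. It passes at least $d_0/2-2\tau M-1\ge d_0/4$ non-far integers within distance $d_0$, so its radius is $M$.

A non-far element has at most $6\tau M$ inversions, and hence radius at most $24\tau M$.

Call $a$ *active* if $\rho_a>\ell_0$, and put
$$\Sigma=H\sum_{a\in[M]\text{ active}}\rho_a^\beta.$$
Write $C=S+R+N$, where $N=N_t$ and $R=(1-\chi(y_t))(C-\Psi)$. The matrix $S$ is zero on masked pairs. On an unmasked pair it equals $\varphi(y_t)$ if the pair is not $t$-close, and $(1+o(1))H\operatorname{sgn}y_t$ if it is. The last claim uses (E3) and Lemma D.2.

We show that $S$ contributes $\gtrsim\Sigma$ to (10), while $R$ and $N$ contribute $o(1)\Sigma$.

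**Step 2: The signal $S$.** Let $a$ be active and put $d=\min\{\rho_a,d_0\}$. Then $a$ has at least $d/4$ inversions of length at most $d$. By (E2), only $o(d)$ of them are masked. By (E1) and the lower bound on $\varphi$, each of the others has weight $\gtrsim Hd^{\beta-1}$. Each inversion is counted at most twice, so the positive weights total $\gtrsim\Sigma$.

By (E1), an inversion of negative weight has length at least $M/2-\tau M$. By (11), it has an endpoint $a$ of radius $M$. The other endpoint is either far, or at distance $M/2\pm\tau M$ from $a$. This leaves $O(\tau M)$ possibilities. By (7) and Cauchy–Schwarz, their total absolute weight is $\tilde O(\sqrt\tau M)=o(H\rho_a^\beta)$.

**Step 3: The correction $R$.** An inversion with $R\ne0$ is longer than $\ell_0$. Charge it to an endpoint given by (11), which is then active. By Cauchy–Schwarz and Lemma D.2, the total charge to $a$ is $\tilde O(\sqrt{K\rho_a})=o(H\rho_a^\beta)$.

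**Step 4: Decomposing the noise $N$.** Define
$$z_b^0=\max\{a-\rho_a:f(a)\le f(b)\}.$$
This is nondecreasing in $f(b)$, and (11) gives $|z_b^0-b|\le\rho_b$. Within each level set of $z^0$, add $i/(2M+2)$ to the $i$th element in the order of $f$. We obtain non-integers $z_b$, ordered as the $f(b)$ are, with $z_{b+M}=z_b+M$ and $|z_b-b|\le\rho_b+1$.

For $a\ne b$, define $E(a,b)$ by
$$\mathbf 1\{z_b>z_a\}-\mathbf 1\{b>a\}=\big(\mathbf 1\{b>z_a\}-\mathbf 1\{b>a\}\big)+\big(\mathbf 1\{z_b>a\}-\mathbf 1\{b>a\}\big)+E(a,b).$$
Substitute this into (10). The two bracketed terms give sums of a row of $N$ over the integers between $a$ and $z_a$. These sums vanish for inactive $a$, since all the pairs involved are $t$-close. For active $a$, (E4) bounds them by $\tilde O(\sqrt{K\rho_a}+H)=o(H\rho_a^\beta)$.

The function $E$ is bounded and skew-symmetric. It vanishes unless $a$ or $z_a$ is within $\rho_b+1$ of $b$. The product $N(a,b)E(a,b)$ is symmetric. We may therefore sum it over pairs with $\rho_a\ge\rho_b$, using weight two when the inequality is strict.

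Suppose first that $b$ is inactive. Each $a$ has $O(\ell_0)$ relevant partners $b$, all within distance $\rho_a+\ell_0+2$. For these partners, $N(a,b)=0$ unless $\rho_a\ge\ell/4$. In that case, (E3) bounds their total by $\tilde O(H\sqrt\ell)=o(H\rho_a^\beta)$.

**Step 5: Interactions between active elements.** For each scale $D=2^j\ell_0\le M$, partition $[M]$ into consecutive intervals $I$ of length $D$, the last possibly shorter. For each $I$, define two sets:

- $B$ consists of the active $b\in I$ with $D\le\rho_b<2D$.
- $V$ consists of the active residues with radius at least $D$ that have a representative $a$ for which $a$ or $z_a$ is within $2D$ of $I$.

Then $B\subseteq V$, and every remaining term with $b\in B$ has $a\in V$. At a given scale, each residue belongs to $O(1)$ of the sets $V$.

Let $n=|V|$. After summing over representatives, the contribution of $I$ is
$$\sum_{a\in V,\,b\in B}c(a,b)N(a,b),\qquad c(a,b)=O(1).$$
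Given $x_t$, the coefficients are determined by $D,I,V,B$ and $(\rho_a,z_a)_{a\in V}$. There are $M^{O(n)}$ possibilities. Expand $N$ by (6) and apply Lemma D.1 to the coordinates other than $t$. By (E3) and (7), we may take $\Gamma=\tilde O(\sqrt{|B|})$ and $\Omega=\tilde O(\sqrt D+H)$. W.h.p., simultaneously for all $t$ and $f$, the contribution is
$$\tilde O\big(n\sqrt{|B|}\,(\sqrt m+H)\big),\qquad m=\max\{n,D\}.\tag{12}$$

We have $|B|\le D$. Also $|B|\le24\tau M$, because $B$ contains only far elements when $D>24\tau M$. Hence
$$\sqrt{|B|m}\le m^\beta|B|^{1-\beta}\le(24\tau)^{1-\beta}Hm^\beta,\qquad H\sqrt{|B|}\le\ell_0^{1/2-\beta}Hm^\beta.$$
So (12) is a small multiple of $Hnm^\beta$.

For any $d\ge D$, the elements of $V$ with radius at most $d$ lie within $O(d)$ of $I$, so there are $O(d)$ of them. At least half of $V$ therefore has radius $\gtrsim m$. Thus $nm^\beta\lesssim\sum_{a\in V}\rho_a^\beta$. Summing (12) over the intervals and the $O(\log M)$ scales gives $o(1)\Sigma$.

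**Conclusion.** By (10), $\mu-J_C(r)\gtrsim\Sigma$. Since $J_C(r)\ge\mu$, no element is active. By (11), every inversion has length at most $\ell_0$. On such a pair $a<b$, the entry $C(a,b)$ is zero if the pair is masked and positive otherwise. Applying (10) once more shows that all inversions are masked. Hence $r$ is a $t$-variant. ∎

## F Proof of Theorem 4.1

Add a dummy alternative $*$ and apply Theorem 4.5 to the $M+1$ alternatives. Reading circle $t$ from $x_t(*)$ gives independent uniform rankings of $\mathcal Y$, which we take as the population. With $*$ placed first, each is a rotation of the corresponding $r_t$, and hence a $t$-variant.

Let $\sigma'$ be any profile with $P^{\sigma'}=P^\sigma$, and place $*$ first in all its rankings. The two extended preference functions agree. The average of $J_C$ under $\sigma'$ is therefore maximal, so $\sigma'$ is supported on variants. Averaging $J_{C_t}$ shows that the $t$-variants have total weight exactly $\lambda_t$.

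The first choice in $\mathcal Y$ is the cyclic successor of $*$. In the lift of a $t$-variant, translate the labels so that $*=0$, and let $b$ satisfy $f(b)=f(0)+1$. If $b<0$, then $b$ is inverted with $0$. If $b>1$, each of $1,\dots,b-1$ is inverted with $0$ or with $b$. Hence $-\ell_0\le b\le2\ell_0+1$. Moreover, $b=1$ unless $0$ or $1$ belongs to a masked pair of length at most $\ell_0$. Call $t$ *bad* in that event.

Given $x_t$, the event involves $O(\ell_0)$ pairs. Each is masked with probability $O(K\ell/M)$, so $\Pr[t\text{ is bad}]=O(\ell_0K\ell/M)$. A bad type has $O(\ell_0)$ possible first choices, and any other type has one. Therefore
$$\sum_iv_i\le1+O(\ell_0)\sum_t\lambda_t\mathbf 1\{t\text{ is bad}\}.$$
The last term has expectation $O(K\ell^2/M)=O(M^{-\varepsilon/2})$, so Markov's inequality gives the bound in part 1. The diameter bound follows because $\|v-w\|_1=\sum_iv_i-1$ for every feasible $w$.

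If $K\le M^{1/2-\varepsilon}$, the expected number of bad types is $O(K^2\ell_0^3/M)=o(1)$. This proves part 2. ∎

## G Proofs of Theorem 4.2 and Proposition 4.3

**Theorem 4.2, part 1.** Split the types into two halves. Since $K\gg\sqrt M$, the birthday bound shows that w.h.p. some alternative $a$ is first in a ranking $r_s$ from one half and last in a ranking $r_t$ from the other. Choose $(s,t)$ using only those first and last entries. With probability $1-1/(M-1)$, the second entry of $r_s$ differs from the first entry of $r_t$.

For a mass $\min\{\lambda_s,\lambda_t\}$ of each of the two types, move $a$ to the opposite end. This preserves $P$ and lowers the share of the first entry of $r_t$.

**Proposition 4.3.** With equal weights, Hoeffding's inequality shows that w.h.p. every margin $2P(a\succ b)-1$ has absolute value at most $\Delta=3\sqrt{(\log M)/K}$. So every $u_i$ is $1/2+o(1)$, and $F^*$ gives each alternative probability $(1+o(1))/M$. At most $K$ alternatives are ranked first.

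**Theorem 4.2, part 2.** We first show that every skew-symmetric matrix with entries at most $1/(12\sqrt M)$ in absolute value is the margin matrix of a profile. By separation, it suffices to show that every skew-symmetric $X$ satisfies
$$\max_rJ_X(r)\ge\frac{\|X\|_1}{12\sqrt M},\qquad\text{where }\|X\|_1=\sum_{a<b}|X(a,b)|.$$
Choose a cut $(A,B)$ carrying at least half of $\|X\|_1$. Khintchine's inequality gives signs $\epsilon_b$ with
$$\sum_{a\in A}\Big|\sum_{b\in B}\epsilon_bX(a,b)\Big|\ge\frac{\|X\|_1}{2\sqrt{2M}}.$$
Splitting by signs gives $A'\subseteq A$ and $B'\subseteq B$ with $|\sum_{A'\times B'}X|\ge\|X\|_1/(8\sqrt{2M})$. Place these two blocks in the favourable order. Place the remaining alternatives before or after both, whichever contributes nonnegatively. Reverse any block whose internal contribution is negative. This proves the inequality.

Now $\theta=12\sqrt M\Delta=o(1)$, so the margins of $P$ divided by $\theta$ are realized by some profile. Give that profile weight $\theta$. Split the remaining weight equally between a ranking with $y_i$ first and its reverse. The mixture induces $P$, and so
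$$(1-\theta)/2\le v_i\le u_i\le(1+\Delta)/2.\qquad∎$$

## H Proof of Proposition 4.6

Let $P$ be the preference function of Section 3.1, and fix $i\ge5$. Move $y_i$ to the top of one ranking and to the bottom of the other, obtaining $P^i$. The only change is that $P(y_i\succ y_3)$ and $P(y_i\succ y_4)$ fall from $1$ to $1/2$. The argument of Section 3.1 still excludes every first choice other than $y_1$, $y_2$ and $y_i$. Hence $\sum_jv_j(P^i)\le3/2$.

Mix both profiles with weight $\eta>0$ of the uniform profile, obtaining $P_\eta$ and $P^i_\eta$. Then $v_i(P^i_\eta)\ge(1-\eta)/2$. By compactness, each $v_j$ is upper semicontinuous. A $c$-competitive algorithm therefore satisfies
$$F(P^i_\eta)(y_i)\ge c/3-o(1)\qquad\text{as }\eta\to0.$$

Every point of the segment from $P^i_\eta$ to $P_\eta$ is induced by a profile that gives each ranking weight at least $\eta/M!$. In such a profile, we can advance a fixed distance along the segment by swapping $y_i$ upward past an adjacent $y_3$ or $y_4$. Since $F$ depends only on the preference function, we may choose a new profile after each step. Finitely many applications of monotonicity give $F(P_\eta)(y_i)\ge c/3-o(1)$.

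Summing over $i\ge5$ and letting $\eta\to0$ yields $c(M-4)/3\le1$. ∎
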